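# A Lower Bound and Extremal Examples for Improving on Certainty Equivalence under State-Dependent Counting-Process Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much an optimal control can gain over certainty equivalence in the scalar linear-quadratic jump-diffusion model of Xiong and Yang (2026). The regret of a control is its cost minus the full-information optimum. Assume a nondegenerate Brownian part and jumps with a fourth moment. We prove that if some admissible control has regret $\epsilon\le1$, then the certainty-equivalent control has regret $O(\sqrt\epsilon)$, with a constant independent of the observation intensities. The exponent is optimal: for each $\alpha>4$ we construct a model with jump tail index $\alpha$ whose worst case over intensities has exact order $\epsilon^{1-2/\alpha}$ as $\epsilon\to0$. Without state jumps, the worst case over time-dependent intensities has exact order $\epsilon\sqrt{\log(1/\epsilon)}$.

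**Keywords:** Certainty equivalence; dual effect; partially observed control; counting-process observations; likelihood ratio; lower bounds.

## 1 Introduction

When the intensities of observed counting processes depend on a hidden state, a control has two effects. It moves the state, and it changes what later observations reveal. The certainty-equivalent (CE) control ignores the second effect and inserts the filter mean into the full-information feedback. An optimal control may instead pay to probe the system.

Xiong and Yang (2026) proved a maximum principle for this observation structure. In a linear-quadratic (LQ) example they started from the CE control and iterated the stationarity condition. At their nominal calibration, the CE cost exceeded the full-information cost by about $4.3\times10^{-3}$, and the iteration gave no detectable gain. This raises the question of how large the gain can be for other intensities satisfying their assumptions.

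The link between certainty equivalence and the dual effect goes back to Bar-Shalom and Tse (1974); see also the correction by Derpich and Yüksel (2023). Snyder et al. (1977) found a point-process model in which CE is optimal. For observations that are bilinear in the state and the control, Sattar et al. (2025) showed that CE can be suboptimal, and Maynard-Zhang et al. (2026) obtained a gap that grows linearly with the horizon. Pacelli and Theodorou (2026) bounded the optimal cost from below using a mutual-information budget for the sensor.

The nearest general guarantee for CE is due to Bozkurt et al. (2026). They work in discrete time and accumulate conditional estimation errors through a recursion that takes the *worst* action at each step. Our hypothesis concerns the *best* control: a single good control, however it gathers information, forces CE to be good. We know of no earlier comparison of this kind that is uniform over sensors.

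For a fixed plant, let $\omega(\epsilon)$ be the supremum of the CE regret over all sensors whose optimal regret is at most $\epsilon$. We assume a Brownian coefficient $\sigma>0$ throughout, and prove three results.

1. Under the fourth-moment assumption of Xiong and Yang, $\omega(\epsilon)\le7\epsilon+B\sqrt\epsilon$ with an explicit $B$. This is a lower bound on the cost of every admissible control, including every solution of their optimality system (Theorem 6).
2. For a centered plant with an explicit jump measure of tail index $\alpha>4$, we have $\omega(\epsilon)\asymp(\epsilon/\sigma^2)^{1-2/\alpha}$ uniformly in $0<\epsilon\le\sigma^2\le1$. Three time-independent channels suffice for the lower estimate (Theorem 9).
3. For every plant without jumps, $\omega(\epsilon)\asymp\epsilon\sqrt{\log(1/\epsilon)}$ as $\epsilon\to0$. The lower estimate uses one time-dependent channel (Theorems 7 and 10).

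Section 2 sets out the model. Section 3 proves the bounds, and Section 4 constructs the examples. Section 5 concludes, and Appendix A proves two technical lemmas.

## 2 Problem formulation and preliminaries

### 2.1 Problem formulation

The state and the cost are
$$
dX_t=[\vartheta(\bar X-X_t)-\rho u_t]\,dt+\sigma\,dW_t+\int_{\mathcal E}\eta(\zeta)\tilde N(d\zeta,dt),\qquad X_0=x_0, \tag{2.1}
$$
$$
J(u)=\mathbb E\Big[X_T^2-k_1X_T+k_2\int_0^Tu_t^2\,dt\Big].
$$
Here $W$ is a Brownian motion, and $\tilde N$ is an independent compensated Poisson random measure with intensity $\nu(d\zeta)dt$. We call these data the *plant*.

**Assumption 1.** The constants $T,\vartheta,\rho,\sigma,k_2$ are positive, and $\eta\in L^2(\nu)\cap L^4(\nu)$.

The controller observes counting processes $Y=(Y^1,\dots,Y^n)$ with intensities $\lambda_k(X_{t-},t)$. They have no jumps in common with each other or with $\tilde N$. Their filtration is denoted by $(\mathcal Y_t)$, and we call $\lambda$ the *sensor*.

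**Assumption 2.** We have $\lambda_k(x,t)=a(x,t)p_k(x)$ with $\sum_kp_k=1$. The functions $a$ and $p_k$ are Borel, bounded, bounded away from zero, and continuously differentiable in $x$ with bounded derivatives.

**Remark 1.** This is the LQ setting of Xiong and Yang (2026), with $\sigma>0$. The number $n$ and the bounds in Assumption 2 may vary with the sensor. No constant in our theorems depends on them.

A control is *admissible* if it is $(\mathcal Y_t)$-predictable and $\mathbb E\int_0^T|u_t|^{4p_0}dt<\infty$ for some $p_0>1$.

The full-information feedback is $\kappa_t(x)=\frac{\rho}{2k_2}(P_tx+Q_t)$, where
$$
P'=2\vartheta P+\tfrac{\rho^2}{2k_2}P^2,\quad P_T=2,\qquad Q'=\vartheta Q-\vartheta\bar XP+\tfrac{\rho^2}{2k_2}PQ,\quad Q_T=-k_1 .
$$
Its slope $K_t=\rho P_t/(2k_2)$ is continuous and positive. Let $J^{\rm FI}$ be its cost. Applying Itô's formula to $\frac12P_tX_t^2+Q_tX_t$ and completing the square gives the classical identity
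$$
R(u):=J(u)-J^{\rm FI}=k_2\,\mathbb E\int_0^T\big(u_t-\kappa_t(X_t)\big)^2dt. \tag{2.2}
$$

The CE control is $u^{\rm CE}_t=\kappa_t(\hat X_t)$, where $\hat X_t$ is the conditional mean of $X_t$ given $\mathcal Y_t$ in the system driven by $u^{\rm CE}$ itself. Put $R^{\rm CE}=R(u^{\rm CE})$ and $R^*=\inf R(u)$, the infimum being over admissible controls. For a fixed plant, define
$$
\omega(\epsilon)=\sup\{R^{\rm CE}(\lambda):\ \lambda\text{ satisfies Assumption 2},\ R^*(\lambda)\le\epsilon\}.
$$

### 2.2 Reference-measure formulation

We realize all controls on the canonical space of $(X,\tilde N,Y)$, with full filtration $(\mathcal F_t)$. The law under a control $v$ is $\mathbb P^v$. The letter $W$ always means the Brownian motion driving (2.1) under the law in use.

The proofs also use *auxiliary* controls, which may see the state. These are $(\mathcal F_t)$-progressive and satisfy $|v_t|\le|u_t|+C(1+|X_t|)$ for some admissible $u$. Their laws are obtained from Girsanov's theorem by the usual localization, and their regret is defined by the right side of (2.2).

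Write $\hat{\mathbb P}$ for the CE law and $\mathbb P^{\rm FI}$ for the law under $\kappa_t(X_t)$. Under $\mathbb P^{\rm FI}$, the law of $X$ does not depend on the sensor, and $Y$ is conditionally Poisson given $X$.

Since $\sigma>0$, all these laws are equivalent for a fixed sensor. Their relative entropy on $\mathcal F_t$ is
$$
H_t(\mathbb P^v|\mathbb P^{v'})=\frac{\rho^2}{2\sigma^2}\,\mathbb E^v\int_0^t(v_s-v'_s)^2ds. \tag{2.3}
$$
We use the following standard inequalities, in which $H=H(\mathbb P|\mathbb P')$:
$$
|\mathbb Ef-\mathbb E'f|\le\big(\sqrt{\mathbb Ef^2}+\sqrt{\mathbb E'f^2}\big)\sqrt H,\qquad \big|\sqrt{\mathbb P(A)}-\sqrt{\mathbb P'(A)}\big|\le\sqrt H, \tag{2.4}
$$
$$
\mathbb P(A)\log\big(1/\mathbb P'(A)\big)\le H+\log2. \tag{2.5}
$$
The first two follow from Cauchy–Schwarz and $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le H$. The last follows from data processing.

For admissible $u$, write $d\mathbb P^u=M_T\,d\mathbb Q$, where
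$$
\log M_t=\sum_k\int_0^t\log\lambda_k(X_{s-},s)\,dY^k_s-\sum_k\int_0^t(\lambda_k(X_s,s)-1)\,ds.
$$
Under $\mathbb Q$, the processes $W,\tilde N,Y$ are independent, and the $Y^k$ are unit-rate Poisson processes. If $|Y_T|$ is the total count, then
$$
C_\lambda^{-1-|Y_T|}\le M_t\le C_\lambda^{1+|Y_T|}. \tag{2.6}
$$
The optional projection of a process $\varphi$ on $(\mathcal Y_t)$ under $\mathbb P^u$ is given by the Kallianpur–Striebel formula
$$
\pi_t(\varphi)=\mathbb E^{\mathbb Q}[M_t\varphi_t\mid Y]\big/\mathbb E^{\mathbb Q}[M_t\mid Y]. \tag{2.7}
$$

Finally, let
$$
\Xi_t=\int_0^te^{-\vartheta(t-s)}\Big(\sigma\,dW_s+\int_{\mathcal E}\eta(\zeta)\tilde N(d\zeta,ds)\Big).
$$
Its law depends only on the plant. Under an admissible control, $X-\Xi$ is $(\mathcal Y_t)$-adapted. The next lemma is proved in Appendix A.

**Lemma 3.** Under Assumptions 1 and 2, the CE control exists, is unique and is admissible. Moreover,
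$$
X_t-\hat X_t=\Xi_t-\hat{\mathbb E}[\Xi_t\mid\mathcal Y_t],\qquad \hat{\mathbb E}\sup_{t\le T}|X_t|^4\le C. \tag{2.8}
$$
The constant $C$ is independent of the sensor and can be chosen uniformly for $\sigma\in(0,1]$.

## 3 A lower bound for every admissible control

Assumptions 1 and 2 hold throughout this section. Fix an admissible $u$ and a number $\delta>0$ with $\rho^2R(u)/(k_2\sigma^2)\le\delta$. Write $\mathbb P=\mathbb P^u$, and set
$$
\beta_t=\frac\rho\sigma\big(\kappa_t(X_t)-u_t\big),\qquad \Delta_t=\frac\rho\sigma\big(u^{\rm CE}_t-u_t\big),\qquad \hat\beta_t=\beta_t-\Delta_t=\frac\rho\sigma K_t(X_t-\hat X_t).
$$
Then
$$
\mathbb E\int_0^T\beta_t^2dt\le\delta,\qquad R^{\rm CE}=\frac{k_2\sigma^2}{\rho^2}\,\hat{\mathbb E}\int_0^T\hat\beta_t^2dt.
$$
The density process $Z$ of $\hat{\mathbb P}$ with respect to $\mathbb P$ satisfies $dZ_t=-Z_t\Delta_t\,dW_t$.

The difficulty is that $\Delta$ drives $Z$, while $Z$ changes the filter and hence $\Delta$. We break this loop by stopping when the *conditional* second moment of $Z-1$ becomes large.

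**Lemma 4.** There is a $(\mathcal Y_t)$-stopping time $\tau$, with values in $[0,T]\cup\{\infty\}$, such that
$$
\mathbb E\int_0^{\tau\wedge T}\hat\beta_t^2dt\le\tfrac{14}3\delta,\qquad \hat{\mathbb E}\int_0^{\tau\wedge T}\Delta_t^2dt\le2\delta. \tag{3.1}
$$
The events $F_t=\{\tau\le t\}\cup\{Z_t>3/2\}$ satisfy
$$
\hat{\mathbb P}(F_t)\le18\delta,\qquad \int_0^T\hat{\mathbb E}[\hat\beta_t^2;F_t^c]\,dt\le7\delta. \tag{3.2}
$$

*Proof.* Under $\mathbb Q$ and given $Y$, the process $Z$ is the exponential martingale of a Wiener integral. Hence $\mathbb E^{\mathbb Q}[\sup_tZ_t^2\mid Y]<\infty$ almost surely. By (2.6), (2.7) and dominated convergence, $\chi_t=\pi_t((Z-1)^2)$ is finite and right-continuous. Let
$$
\tau=\inf\{t\le T:\chi_t\ge1/4\}.
$$
For $t<\tau$ we have $\pi_t(Z)\le\pi_t(Z^2)^{1/2}\le3/2$, and
$$
1-\frac{\pi_t(Z)^2}{\pi_t(Z^2)}=\min_{s\in\mathbb R}\pi_t\big((sZ-1)^2\big)\le\frac14 .
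$$
The definition of CE and Bayes' formula give $\Delta_t=\hat{\mathbb E}[\beta_t\mid\mathcal Y_t]=\pi_t(Z\beta)/\pi_t(Z)$. By Cauchy–Schwarz, $\Delta_t^2\le\frac43\pi_t(\beta^2)$ before $\tau$. Therefore
$$
\mathbb E\int_0^{\tau\wedge T}\Delta_t^2dt\le\tfrac43\delta .
$$
The first bound in (3.1) follows from $\hat\beta^2\le2\beta^2+2\Delta^2$, and the second from $\pi_t(Z)\le3/2$.

Since $\Delta$ and $\tau$ are observable, Itô's isometry gives
$$
\mathbb E(Z_{\tau\wedge t}-1)^2=\mathbb E\int_0^{\tau\wedge t}\pi_s(Z^2)\Delta_s^2\,ds\le\tfrac94\cdot\tfrac43\delta=3\delta .
$$
On $\{\tau\le t\}$ we have $\chi_\tau\ge1/4$, so $\pi_\tau(Z)\le1+\sqrt{\chi_\tau}\le6\chi_\tau$. Also $z\le6(z-1)^2$ for $z\ge3/2$. Hence
$$
\hat{\mathbb P}(F_t)=\mathbb E[\pi_\tau(Z);\tau\le t]+\mathbb E[Z_t;\tau>t,\,Z_t>3/2]\le6\,\mathbb E(Z_{\tau\wedge t}-1)^2\le18\delta .
$$
On $F_t^c$ we have $t<\tau$ and $Z_t\le3/2$, so the last bound in (3.2) follows from (3.1). ∎

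To measure the loss on $F_t$, we use the tail functional of Rockafellar and Uryasev (2000),
$$
\Psi_q(\xi)=\inf_{b\ge0}\big\{bq+\hat{\mathbb E}(\xi^2-b)_+\big\}.
$$

**Lemma 5.** If $\xi$ is square-integrable and $\hat{\mathbb P}(F)\le q$, then
$$
\hat{\mathbb E}\big[(\xi-\hat{\mathbb E}[\xi\mid\mathcal Y_t])^2;F\big]\le4\Psi_q(\xi),\qquad \Psi_q(\xi)\le\min\big\{\hat{\mathbb E}\xi^2,\ (q\,\hat{\mathbb E}\xi^4)^{1/2}\big\}.
$$

*Proof.* For every $b\ge0$, we have $\hat{\mathbb E}[\xi^2;F]\le bq+\hat{\mathbb E}(\xi^2-b)_+$. By Jensen's inequality, the same right side bounds $\hat{\mathbb E}[\hat{\mathbb E}[\xi\mid\mathcal Y_t]^2;F]$. This proves the first claim. For the second, take $b=0$, or use $(x-b)_+\le x^2/(4b)$ and optimize over $b$. ∎

We can now state the lower bound.

**Theorem 6.** Under Assumptions 1 and 2, with $u$ and $\delta$ as above,
$$
R^{\rm CE}\le\frac{7k_2\sigma^2}{\rho^2}\,\delta+4k_2\int_0^TK_t^2\,\Psi_{18\delta}(\Xi_t)\,dt. \tag{3.3}
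$$
In particular, put $B=17\rho\sqrt{k_2}\,\sigma^{-1}\int_0^TK_t^2(\mathbb E\,\Xi_t^4)^{1/2}dt$. Then $\omega(\epsilon)\le7\epsilon+B\sqrt\epsilon$, and every admissible control satisfies
$$
J(u)\ \ge\ J^{\rm FI}+\min\Big\{\frac{R^{\rm CE}}{14},\ \Big(\frac{R^{\rm CE}}{2B}\Big)^2\Big\}.
$$

*Proof.* Split $\hat{\mathbb E}\hat\beta_t^2$ over $F_t^c$ and $F_t$. Use (3.2) on the first part, and (2.8), (3.2) and Lemma 5 on the second. This gives (3.3).

Now apply the fourth-moment bound in Lemma 5 and let $\delta$ decrease to $\rho^2R(u)/(k_2\sigma^2)$. Since $4\sqrt{18}<17$, we obtain $R^{\rm CE}\le7R(u)+B\sqrt{R(u)}$. Both remaining claims follow. ∎

For Gaussian noise, (3.3) gives the order $\epsilon\log(1/\epsilon)$. This can be improved, because a large estimation error takes time to build up along a continuous path.

**Theorem 7.** Suppose Assumption 1 holds with $\eta=0$. There are $C,\epsilon_0>0$, depending only on the plant, such that $\omega(\epsilon)\le C\epsilon\sqrt{\log(1/\epsilon)}$ for $0<\epsilon\le\epsilon_0$.

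*Proof.* Take a sensor with $R^*\le\epsilon$ and a control with $R(u)\le2\epsilon$. Put $\delta=2\rho^2\epsilon/(k_2\sigma^2)$ and $\ell=\log(1/\delta)$, and assume $\ell\ge1$. Define
$$
\tau'=\tau\wedge\inf\Big\{t:\int_0^t\Delta_s^2ds\ge1/\ell\Big\}.
$$
Lemma 4 and Markov's inequality give $\hat{\mathbb P}(\tau'\le T)\le18\delta+2\delta\ell\le20\delta\ell$.

Under $\hat{\mathbb P}$, the process $\log Z_{t\wedge\tau'}$ is a continuous martingale with quadratic variation at most $1/\ell$, plus a drift of at most $1/2$. The exponential martingale inequality gives $\hat{\mathbb P}(Z_{t\wedge\tau'}>e^3)\le e^{-2\ell}=\delta^2$. By (3.1), Cauchy–Schwarz and (2.8),
$$
\hat{\mathbb E}\int_0^{\tau'\wedge T}\hat\beta_t^2dt\le\tfrac{14}3e^3\delta+\delta\int_0^T(\hat{\mathbb E}\hat\beta_t^4)^{1/2}dt\le C\delta. \tag{3.4}
$$
In view of (3.2) and (3.4), it remains to bound $\hat{\mathbb E}[\hat\beta_t^2;F_t\cap\{\tau'\le t\}]$.

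Work under $\hat{\mathbb P}$. Let $U_t=e^{\vartheta t}\Xi_t$, a continuous Gaussian martingale, and let $\hat U_t=\hat{\mathbb E}[U_t\mid\mathcal Y_t]$. Extend both by zero to negative times. By (2.8), $\hat\beta_t$ equals $U_t-\hat U_t$ times a deterministic factor that is bounded above and away from zero.

Put $h=\ell^{-1/2}$. On $\{\tau'\le t\}$ define
$$
\xi_1=U_t-U_{\tau'},\qquad \xi_2=\frac1h\int_{\tau'-h}^{\tau'}(U_{\tau'}-U_s)\,ds,\qquad \xi_3=\frac1h\int_{\tau'-h}^{\tau'}(U_s-\hat U_s)\,ds,
$$
and set all three to zero elsewhere. Their sum differs from $U_t1_{\{\tau'\le t\}}$ by a $\mathcal Y_t$-measurable variable. Thus
$$
(U_t-\hat U_t)1_{\{\tau'\le t\}}=\sum_{i=1}^3\big(\xi_i-\hat{\mathbb E}[\xi_i\mid\mathcal Y_t]\big).
$$
Each term satisfies $\Psi_{18\delta}(\xi_i)\le C\delta\sqrt\ell$:

- For $\xi_1$, the strong Markov property gives $\hat{\mathbb E}\xi_1^4\le C\hat{\mathbb P}(\tau'\le T)\le C\delta\ell$.
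- For $\xi_2$, the reflection principle on intervals of length $h$ and a union bound give $\hat{\mathbb P}(\xi_2^2>x)\le Ch^{-1}e^{-x/(Ch)}$. Take $b=Ch\ell$ in the definition of $\Psi$.
- For $\xi_3$, Jensen's inequality and (3.4) give $\hat{\mathbb E}\xi_3^2\le C\delta/h$.

Lemma 5 with $F=F_t$ completes the proof. ∎

**Remark 2.** By (2.2) and (2.3), regret is a multiple of relative entropy from the full-information law. This reading of a quadratic cost is classical; see Dai Pra et al. (1996). The CE control imitates the full-information feedback on its own trajectories, as in the imitation scheme of Ross et al. (2011). Comparing policies through the Hellinger distance of their trajectory laws, as (2.4) allows, is used in that setting by Foster et al. (2024).

## 4 Extremal examples

Both constructions produce a rare event on which two possible states lie a distance of order $L$ apart. Probing resolves the ambiguity at a cost bounded in $L$. The CE control leaves it unresolved and pays order $L^2$.

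### 4.1 Sensors that reveal a filtration

Let $(\mathcal G_t)$ be a subfiltration of the completed filtration of $X$. A sequence of sensors, indexed by $j$, *reveals* $(\mathcal G_t)$ if
$$
\mathbb E_j^{\rm FI}\big|\xi-\mathbb E_j^{\rm FI}[\xi\mid\mathcal Y_t]\big|\to0
$$
for almost every $t$ and every bounded $\mathcal G_t$-measurable $\xi$. Below, $o(1)$ refers to $j\to\infty$ with all other parameters fixed, and we often omit the index $j$. The following lemma is proved in Appendix A.

**Lemma 8.** Suppose Assumption 1 holds and a sequence of sensors satisfying Assumption 2 reveals $(\mathcal G_t)$.

(a) For almost every $t$, if $\xi$ is $\mathcal G_t$-measurable and $|\xi|\le C(1+|X_t|)$, then $\hat{\mathbb E}_j|\xi-\hat{\mathbb E}_j[\xi\mid\mathcal Y_t]|^2\to0$.

(b) Let $v,v'$ be $(\mathcal G_t)$-progressive, bounded in absolute value by $C(1+|X_t|)$, and equal on $[0,s]$. Let $B_j\in\mathcal Y_s$ and $v^j=v1_{B_j}+v'1_{B_j^c}$. Then $R_j^*\le R_j(v^j)+o(1)$.

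### 4.2 Power-tailed jumps

Take $x_0=\bar X=k_1=0$, so that $\kappa_t(x)=K_tx$. For $\alpha>4$, take $\mathcal E=\mathbb R$, $\eta(\zeta)=\zeta$ and
$$
\nu(d\zeta)=\sum_{i\ge0}2^{-i(1+\alpha)}1_{\{2^i\le|\zeta|<2^{i+1}\}}\,d\zeta .
$$
This measure is finite and symmetric, and $\nu(|\zeta|>x)\asymp x^{-\alpha}$ for $x\ge1$. Hence Assumption 1 holds.

**Theorem 9.** For this plant there are $c,C>0$, depending only on $(\alpha,\vartheta,\rho,k_2,T)$, such that
$$
c\,(\epsilon/\sigma^2)^{1-2/\alpha}\le\omega(\epsilon)\le C\,(\epsilon/\sigma^2)^{1-2/\alpha}\qquad\text{whenever }0<\epsilon\le\sigma^2\le1 .
$$
The lower estimate holds already for time-independent sensors with $n=3$ and constant total intensity.

*Proof.* **Step 1: the upper estimate.** Let $\Theta$ be $\sup_t|W_t|$ plus the sum of the absolute jump sizes. If $N$ jump sizes sum to more than $x$, one of them exceeds $x/N$. Since the number of jumps is Poisson, $\mathbb P(\Theta>x)\le Cx^{-\alpha}$. Gronwall's inequality then gives
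$$
\mathbb P^v\big(\sup_t|X_t|>x\big)\le Cx^{-\alpha}\qquad\text{whenever }|v_t|\le K_t|X_t|. \tag{4.1}
$$
Taking $v=0$ gives the same bound for $\Xi$. With $b=q^{-2/\alpha}$ we get $\Psi_q(\Xi_t)\le Cq^{1-2/\alpha}$, and (3.3) gives the upper estimate.

**Step 2: the sensors.** Let $L$ be a large power of two, and put $r=e^{-\vartheta T}L/8$. The $j$-th sensor has $a\equiv j$ and
$$
p_1(x)=\tfrac13+\tfrac19e^{-x^2},\qquad p_2(x)=\tfrac13+\tfrac19\,\tfrac xr\big(1-\tfrac{x^2}{r^2}\big)_+^2,\qquad p_3=1-p_1-p_2 .
$$
Assumption 2 holds. The vector $p(x)$ determines $|x|$, and it determines $x$ when $|x|<r$. It is even on $\{|x|\ge r\}$.

Under $\mathbb P^{\rm FI}$, we have $Y^k_s/j-\int_0^sp_k(X_{s'})\,ds'\to0$ in probability. These integrals, for rational $s\le t$, generate $\mathcal G_t=\sigma(p(X_s):s\le t)$ up to null sets. Bounded continuous functions of finitely many of them are dense in $L^1(\mathcal G_t)$. Hence the sensors reveal $(\mathcal G_t)$.

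**Step 3: a control that tests the sign.** We use $v_t=K_t|X_t|\Sigma_t$, where $\Sigma_t\in\{\pm1\}$ is a guess of the sign of $X_t$.

A *test* begins at each jump that lands in $\{|x|\ge r\}$. It ends at the next jump, when $|X|$ reaches $r/2$, or at $T$, whichever comes first. Almost surely every jump of $X$ is a jump of $|X|$, so these times are visible in $(\mathcal G_t)$. Outside tests, the path has visited $(-r,r)$ since its last jump, or since time zero. Its sign is then known by continuity, and we let $\Sigma$ be that sign.

During a test the true sign is constant, and we use a sequential rule in the manner of Wald (1947). Put $b_t=\rho K_t|X_t|/\sigma$ and define a $(\mathcal G_t)$-adapted statistic by
$$
d\ell_t=-\sigma^{-1}b_t\big(d|X_t|+\vartheta|X_t|\,dt\big).
$$
Start with $\Sigma=1$. Reverse $\Sigma$ whenever $\ell$ has fallen by $1$ from its value at the last reversal, or at the start of the test. Under $\mathbb P^v$,
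$$
d\ell_t=\operatorname{sgn}(X_t)\,\Sigma_tb_t^2\,dt-\operatorname{sgn}(X_t)\,b_t\,dW_t .
$$

During a spell with the wrong guess, the drift is $-b_t^2$. Optional stopping shows that $\int b_t^2dt$ over the spell has conditional mean at most $1$. During a spell with the right guess, $e^{-2\ell}$ is a positive local martingale, so the spell ends in a reversal with probability at most $e^{-2}$. Each test therefore has on average at most $(1-e^{-2})^{-1}<2$ wrong spells.

Regret accrues only during wrong spells, at rate $4k_2\sigma^2b_t^2/\rho^2$. By (4.1), the expected number of tests is
$$
\mathbb E^v\int_0^T\nu(|X_t+\zeta|\ge r)\,dt\le T\Big[\nu\big(|\zeta|\ge\tfrac r2\big)+\nu(\mathbb R)\,\mathbb P^v\big(\sup_t|X_t|\ge\tfrac r2\big)\Big]\le CL^{-\alpha}.
$$
Lemma 8(b) gives
$$
\limsup_jR_j^*\le C\sigma^2L^{-\alpha}. \tag{4.2}
$$

**Step 4: CE does not test the sign.** The mechanism is one of incomplete learning: a symmetric belief produces the zero action, which preserves the symmetry. Compare Harrison et al. (2012) and Maynard-Zhang et al. (2026).

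Let $S=\inf\{t:|X_t|>L/4\}$ and
$$
G_t=\Big\{S\le t,\ \ \tfrac54L<|X_S|<\tfrac74L,\ \ r<|X_s|<3L\text{ for all }s\in[S,t]\Big\}\in\mathcal G_t .
$$
Let $\mathbb P'$ be the law under the auxiliary control $u^{\rm CE}_t1_{G_t^c}$. It agrees with $\hat{\mathbb P}$ up to and including time $S$.

From any point of $[-L/4,L/4]$, jumps land on $\{\frac54L<|x|<\frac74L\}$ with constant rate density $L^{-1-\alpha}$. For such a jump at time $S$, the sign of $X_S$ is therefore uniform given $|X_S|$ and the preceding history. While $G$ persists under $\mathbb P'$, the control is zero, the noise is symmetric and the intensities are even. Thus replacing $X$ by $-X$ on $[S,t]$ preserves the $\mathbb P'$-law of $(X,Y)$ on $[0,t]$, restricted to $G_t$. In particular,
$$
\mathbb E'[X_t1_{G_t}\mid\mathcal Y_t]=0. \tag{4.3}
$$

Such jumps have total rate $L^{-\alpha}$ before $S$. By (2.8), $\mathbb P'(S>T)\ge1/2$ for large $L$. While $G$ persists, $X_s$ equals $e^{-\vartheta(s-S)}X_S$ plus a fresh copy of $\Xi$. For large $L$ this copy stays in $[-r,r]$ with probability at least $1/2$, and then $9r\le|X_s|\le2L$ throughout. Hence
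$$
\mathbb P'(G_t)\ge tL^{-\alpha}/4 \tag{4.4}
$$
for $L\ge L_0$, where $L_0$ is independent of $j$ and $\sigma$.

Put $f_j(t)=\hat{\mathbb E}[\hat X_t^2;G_t]$. By (2.3),
$$
H_t(\hat{\mathbb P}|\mathbb P')=\frac{\rho^2}{2\sigma^2}\int_0^tK_s^2f_j(s)\,ds. \tag{4.5}
$$
Apply (2.4) to the conditional laws given $\mathcal Y_t$. Using (4.3) and the chain rule for relative entropy, we get
$$
\hat{\mathbb E}\big[\hat{\mathbb E}[X_t1_{G_t}\mid\mathcal Y_t]^2\big]\le36L^2H_t(\hat{\mathbb P}|\mathbb P').
$$
With $\gamma_t=\hat{\mathbb P}(G_t\mid\mathcal Y_t)$, two applications of Cauchy–Schwarz give
$$
\hat{\mathbb E}\big[\hat{\mathbb E}[X_t1_{G_t^c}\mid\mathcal Y_t]^2;G_t\big]\le\hat{\mathbb E}\big[\gamma_t(1-\gamma_t)X_t^2\big]\le C\big(\hat{\mathbb E}|1_{G_t}-\gamma_t|^2\big)^{1/2}.
$$
The right side is bounded, and it tends to zero for almost every $t$ by Lemma 8(a). Therefore $f_j(t)\le C_{L,\sigma}\int_0^tf_j(s)\,ds+\varepsilon_j(t)$, where $\int_0^T\varepsilon_j\to0$.

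By Gronwall's inequality, $\int_0^Tf_j\to0$. Then (4.5) and (2.4) give $\hat{\mathbb P}(G_t)-\mathbb P'(G_t)\to0$. Using $(x-y)^2\ge x^2/2-y^2$ and (4.4),
$$
\liminf_jR_j^{\rm CE}\ge\liminf_jk_2\int_0^TK_t^2\Big(\frac{r^2}2\hat{\mathbb P}(G_t)-f_j(t)\Big)dt\ge cL^{2-\alpha}. \tag{4.6}
$$

Given $\epsilon\le\sigma^2$, choose the least power of two $L\ge L_0$ for which the right side of (4.2) is at most $\epsilon/2$. Then $L\le C(\sigma^2/\epsilon)^{1/\alpha}$. Taking $j$ large in (4.2) and (4.6) proves the lower estimate. ∎

**Remark 3.** Since $\alpha$ can be arbitrarily close to $4$, no exponent larger than $1/2$ is valid in Theorem 6 under Assumption 1. Taking $\epsilon=\sigma^2\to0$ shows that the Brownian part is also needed: the optimal regret can tend to zero while the CE regret stays bounded below.

### 4.3 Brownian noise

**Theorem 10.** Suppose Assumption 1 holds with $\eta=0$. Then
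$$
\omega(\epsilon)\asymp\epsilon\sqrt{\log(1/\epsilon)}\qquad\text{as }\epsilon\to0,
$$
with constants depending only on the plant. The lower estimate holds already for time-dependent sensors with $n=1$.

*Proof.* By Theorem 7, only the lower estimate is needed. The sensor will create a very small and very unlikely ambiguity, stretch it quickly to size $L$, balance the two alternatives, and then offer one chance to tell them apart.

**Step 1: a normal form.** Let $\bar x_t$ be the mean of $X_t$ under $\mathbb P^{\rm FI}$, and let $\Gamma_t=\exp\int_0^t(\vartheta+\rho K_s)\,ds$. Take $\Gamma_t(X_t-\bar x_t)/\sigma$ as the new state and $\int_0^t\Gamma_s^2ds$ as the new time. Write $u_t=\kappa_t(\bar x_t+\sigma m_t/\Gamma_t)$, and multiply regrets by $\rho^2/(k_2\sigma^2)$. Keeping the letters $X,t,T,R$, we obtain
$$
dX_t=\mu_t(X_t-m_t)\,dt+dW_t,\quad X_0=0,\qquad R(m)=\mathbb E\int_0^T\mu_t^2(X_t-m_t)^2dt=2H_T(\mathbb P^m|\mathbb P^{\rm FI}).
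$$
Here $\mu=\rho K/\Gamma^2$ is continuous and positive, with maximum $\bar\mu$. The CE control is $m=\hat X$, and $X$ is a Brownian motion under $\mathbb P^{\rm FI}$. This deterministic change preserves the class of one-channel sensors, and Lemmas 3 and 8 carry over.

**Step 2: two families of paths.** For large $L$, put
$$
h=\frac1{1000\,\bar\mu^2L^2},\qquad g=\frac{2L}{\sqrt h},\qquad t_0=e^{-g^2},\qquad t_1=t_0+h,\qquad t_2=t_1+h .
$$
Let $D$ interpolate linearly between $D(0)=0$, $D(t_0)=g\sqrt{t_0}$, $D(t_1)=L$ and $D(t_2)=L$. After $t_2$, let $D'=\mu D$. Write $w\le L/h$ for the slope of $D$ on $(t_0,t_1)$. Define the intervals
$$
I_0=\sqrt{t_0}\,[-g,-g+1/g],\qquad I_1=I_2=[-\sqrt h,\sqrt h],\qquad I_i'=I_i+D(t_i).
$$
Let $\iota=1_{I_0}(X_{t_0})$ and $q=\mathbb P^{\rm FI}(\iota=1)$. Then $q\asymp g^{-1}e^{-g^2/2}$. As $L\to\infty$, we therefore have
$$
t_0^2/q\to0,\qquad L^2\asymp\sqrt{\log(1/q)}. \tag{4.7}
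$$

On $[0,t_2]$, the Cameron–Martin formula reads $\mathbb E^{\rm FI}f(X)=\mathbb E^{\rm FI}[f(X+D)\mathcal L]$, where
$$
\log\mathcal L=-\frac{gX_{t_0}}{\sqrt{t_0}}-\frac{g^2}2-w(X_{t_1}-X_{t_0})-\frac{w^2h}2 .
$$
Define
$$
\Lambda(x)=\Big(\frac{g^2}2-\frac{w^2h}2-w(x-L)\Big)1_{I_1'}(x).
$$
Since $w\sqrt h\le g/2$, this function is nonnegative for large $L$. When $X_{t_0}\in I_0$, we have $-gX_{t_0}/\sqrt{t_0}\in[g^2-1,g^2]$, and $wX_{t_0}\in[-1,0]$ for large $L$. Hence
$$
e^{-2}\le\mathcal L\,e^{-\Lambda(X_{t_1}+L)}\le1\qquad\text{on }\{X_{t_0}\in I_0,\ X_{t_1}\in I_1\}. \tag{4.8}
$$

**Step 3: the sensors.** For $i=0,1,2$, let $O_i=X_{t_i}+D(t_i)1_{I_i}(X_{t_i})$. This reports the state exactly, except that $I_i$ is confused with $I_i'$. Let $\mathcal G_t$ be generated by the $O_i$ with $t_i\le t$ and by the fractional parts of $X_s/D(s)$ for $t_0\le s\le t$. The process
$$
\tilde X_t=X_t+\iota D(t),\qquad t\ge t_0,
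$$
is $(\mathcal G_t)$-adapted. Indeed, it is the only continuous path that starts at $O_0$ and is congruent to $X_t$ modulo $D(t)$.

Enumerate the events $\{O_i\le z\}$ and $\{\operatorname{frac}(X_s/D(s))\le z\}$, with $z$ and $s\in(t_0,T)$ rational, as
$$
\{X_{s_l}/D(s_l)\in E_l\},\qquad l\ge1.
$$
Each $E_l$ is a locally finite union of intervals, and it is $1$-periodic if $s_l>t_2$. For $t>t_0$, the events with $s_l\le t$ generate $\mathcal G_t$.

For the $j$-th sensor, put $f_l=j1_{E_l}$ for $1\le l\le j$. Also put $s_0=t_1$ and $f_0(y)=\Lambda(Ly)$. For small $\varsigma>0$, choose disjoint intervals $S_l\subset(s_l-(j+1)\varsigma,s_l]$ of length $\varsigma$, lying after $t_2$ when $s_l>t_2$. Let $f_l^\varsigma$ be a mollification of $f_l$ at scale $\varsigma$, and set
$$
a(x,t)=\varsigma+\frac1\varsigma\sum_{l=0}^jf_l^\varsigma\Big(\frac x{D(t)}\Big)1_{S_l}(t),\qquad a^\circ(t)=\frac1\varsigma\sum_{l=0}^jf_l\Big(\frac{X_{s_l}}{D(s_l)}\Big)1_{S_l}(t).
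$$
The sensor $a$ satisfies Assumption 2, and it is $D(t)$-periodic in $x$ for $t>t_2$.

By continuity of paths and bounded convergence, $\mathbb E^{\rm FI}\int_0^T|a(X_t,t)-a^\circ(t)|\,dt\to0$ as $\varsigma\to0$. Fix $\varsigma$ so that this is at most $1/j$. Under $\mathbb P^{\rm FI}$, we can then couple $Y$ with a conditionally Poisson process $Y^\circ$ of intensity $a^\circ$, so that they agree with probability at least $1-1/j$. The count of $Y^\circ$ in $S_l$ decides the $l$-th event with error probability at most $e^{-j}$. Hence the sensors reveal $(\mathcal G_t)$.

Let $B_j\in\mathcal Y_{t_1}$ be the event that $Y$ has no count in $S_0$. For $Y^\circ$, the corresponding event has conditional probability $e^{-\Lambda(X_{t_1})}$. By the coupling and (4.8),
$$
\mathbb P^{\rm FI}(X_{t_0}\in I_0',\,X_{t_1}\in I_1',\,B_j)\le q+o(1),\qquad \mathbb P^{\rm FI}(X_{t_1}\in I_1,\,B_j^c)=o(1). \tag{4.9}
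$$

Under CE, and under any control that vanishes on $[0,t_0]$, we have $\mathbb E(X_t-m_t)^2\le Ct$ for $t\le t_0$. By (4.7) and (2.4), these controls satisfy, for large $L$,
$$
H_{t_0}(\mathbb P^m|\mathbb P^{\rm FI})\le Ct_0^2\le q,\qquad \mathbb P^m(\iota=1)\le4q. \tag{4.10}
$$

**Step 4: CE has regret at least $cL^2q$.** Let $N$ be the integer nearest to $X_{t_2}/L$, and let $\mathcal H=\mathcal Y_{t_2}\vee\sigma(X_{t_2}-NL)$. We first show that $N$ is hard to estimate from $\mathcal H$ under $\mathbb P^{\rm FI}$.

Let $A=\{X_{t_i}\in I_i\text{ for }i=0,1,2\}$. For large $L$ we have $I_0\subset I_1$. A Brownian motion started in $I_1$ lies in $I_1$ after time $h$ with probability greater than $0.47$, so $\mathbb P^{\rm FI}(A)\ge q/5$.

For a path $x\in A$, the paths $x$ and $x+D$ give $N=0$ and $N=1$, respectively. They give the same value of $X_{t_2}-NL$, and the same $a^\circ$ on $[0,t_2]\setminus S_0$. On $S_0$, the path $x$ produces no counts. Hence the conditional law of $Y^\circ$ on $[0,t_2]$ given $x+D$ dominates $e^{-\Lambda(x_{t_1}+L)}$ times its conditional law given $x$.

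Any estimate is wrong for at least one of $N=0$ and $N=1$. Le Cam's two-point argument and (4.8) therefore give, for all large $j$ and every $\mathcal H$-measurable integer $\hat N$,
$$
\mathbb P^{\rm FI}(\hat N\ne N)\ge e^{-2}q/5-1/j\ge q/49 .
$$

We now transfer this to the CE law. Since $\hat X_t$ minimizes the mean-square error, Lemma 8(a) and (4.10) give, for almost every $t\in(t_0,t_2)$,
$$
\hat{\mathbb E}(X_t-\hat X_t)^2\le\hat{\mathbb E}(X_t-\tilde X_t)^2+o(1)\le4L^2q+o(1).
$$
By dominated convergence, for large $L$ and then large $j$,
$$
H_{t_2}(\hat{\mathbb P}|\mathbb P^{\rm FI})\le Ct_0^2+4\bar\mu^2hL^2q+o(1)=Ct_0^2+\frac q{250}+o(1)\le\frac q{196}.
$$
By (2.4), $\hat{\mathbb P}(\hat N\ne N)\ge q/196$. Taking for $\hat N$ the integer nearest to $\hat{\mathbb E}[N\mid\mathcal H]$ shows that $\hat{\mathbb E}\operatorname{Var}(N\mid\mathcal H)\ge q/784$.

Nothing more is learned about $N$ after $t_2$. The process $X^\flat_t=X_t-ND(t)$ solves $dX^\flat=\mu(X^\flat-\hat X)\,dt+dW$, and $a(X_t,t)=a(X^\flat_t,t)$. Thus $X^\flat$ and $M_T/M_{t_2}$ are functions of $\mathcal H$-measurable variables and of the increments of $(W,Y)$ after $t_2$. Under $\mathbb Q$, these increments are independent of $\mathcal F_{t_2}$. By Bayes' formula, $(X^\flat,Y)$ and $N$ are conditionally independent given $\mathcal H$ under $\hat{\mathbb P}$. For $t>t_2$, it follows that
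$$
\hat{\mathbb E}(X_t-\hat X_t)^2\ge\hat{\mathbb E}\operatorname{Var}(X_t\mid\mathcal H,X^\flat,Y)=D(t)^2\,\hat{\mathbb E}\operatorname{Var}(N\mid\mathcal H)\ge\frac{L^2q}{784}.
$$
Hence $R^{\rm CE}_j\ge cL^2q$ for all large $j$.

**Step 5: probing has regret at most $Cq$.** Take $m=0$ on $[0,t_0]$ and $m=\tilde X$ on $(t_0,t_1]$. By (4.10), the regret up to $t_1$ is at most $Cq$.

For $i=1,2$, the two candidates $\tilde X_{t_i}$ and $\tilde X_{t_i}-L$ for the state give different values of $O_i$ unless $\tilde X_{t_i}\in I_i'$. Therefore
$$
\iota_i=\iota\,1\{\tilde X_{t_i}\notin I_i'\}
$$
is $\mathcal G_{t_i}$-measurable. Let $A_j=\{O_0\in I_0',\ \tilde X_{t_1}\in I_1'\}\cap B_j$. This is the event on which we will probe.

On $\{\iota=0\}$, our control agrees up to $t_1$ with the auxiliary control $X_t1_{\{t>t_0\}}$. By (4.10), the law of that control has entropy at most $q$ relative to $\mathbb P^{\rm FI}$. By (4.9) and (2.4), $\mathbb P^m(A_j,\iota=0)\le4q+o(1)$. Together with (4.10), this gives
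$$
\mathbb P^m(A_j)\le8q+o(1). \tag{4.11}
$$

*Off $A_j$*, take $m=\tilde X-\iota_1D$ after $t_1$. This equals $X$ unless $X_{t_1}\in I_1$ and $B_j^c$ occurs. By (4.9) and (2.5), the resulting regret is $o(1)$.

*On $A_j$*, we steer $V=\tilde X-L$ out of $I_2$ by the logarithmic transformation of Fleming (1978). Choose a smooth $\psi:\mathbb R\to[e^{-L^2},1]$ that equals $e^{-L^2}$ on $I_2$ and $1$ outside $2I_2$. Put
$$
\phi(t,x)=-\log\mathbb E\,\psi(x+W_{t_2-t}).
$$
Then $\phi\ge0$, its derivative $\phi_x$ is bounded, and $\phi_t+\frac12\phi_{xx}=\frac12\phi_x^2$. Moreover, $\phi(t_1,\cdot)$ is bounded on $I_1$ by an absolute constant, and $\phi(t_2,\cdot)=L^2$ on $I_2$.

On $(t_1,t_2]$, take $m_t=V_t+\phi_x(t,V_t)/\mu_t$. The drift of $V$ is then $\mu_t(X_t-m_t)=\mu_t(1-\iota)L-\phi_x$. By Itô's formula, the drift of $\phi(t,V_t)$ is
$$
-\tfrac12\phi_x^2+\mu_t(1-\iota)L\phi_x\le-\tfrac14\phi_x^2+\bar\mu^2L^2 .
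$$
Since $V_{t_1}\in I_1$ on $A_j$ and $\bar\mu^2L^2h\le1$, we obtain
$$
\tfrac14\,\mathbb E^m\Big[\int_{t_1}^{t_2}\phi_x^2\,dt;A_j\Big]+L^2\,\mathbb P^m(A_j,\,V_{t_2}\in I_2)\le C\,\mathbb P^m(A_j).
$$
After $t_2$, take $m=\tilde X-\iota_2D$. This equals $X$ unless $V_{t_2}\in I_2$, and its error is always at most $D(T)\le CL$. The regret incurred on $A_j$ after $t_1$ is therefore at most $C\,\mathbb P^m(A_j)$.

The control has the form required in Lemma 8(b), with $s=t_1$. By (4.11), $\limsup_jR_j^*\le Cq$, where $C$ is independent of $L$.

**Step 6: conclusion.** Steps 4 and 5 and (4.7) give $\omega(2Cq)\ge cq\sqrt{\log(1/q)}$ for all large $L$. Since $q$ is continuous in $L$ and tends to zero, this covers all small $\epsilon$. ∎

## 5 Conclusion

In the scalar LQ model with $\sigma>0$, the process noise limits the gain over certainty equivalence uniformly over sensors. Under a fourth-moment condition, no control can reduce a small CE regret $R$ below order $R^2$, and this exponent is optimal over the class of plants. Without jumps, the limit is of exact order $R/\sqrt{\log(1/R)}$. In particular, no constant-factor guarantee holds uniformly over sensors, even for Brownian noise.

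For bounded jumps, as in the experiment of Xiong and Yang, $\Xi_t$ has exponential tails and (3.3) gives $\omega(\epsilon)=O(\epsilon\log^2(1/\epsilon))$. We have not determined the exact order in that case. Our examples use large intensities and our constants are not optimized, so the results describe worst cases and do not predict the gap at their particular calibration.

## Appendix A. Proofs of the technical lemmas

**Proof of Lemma 3.** Fix an observation path $y$. Regard $M$ as a functional of the state and observation paths. For $z\in C[0,T]$, put
$$
\Phi_t(z,y)=\frac{\mathbb E[\Xi_tM_{t-}(\Xi+z,y)]}{\mathbb E[M_{t-}(\Xi+z,y)]},
$$
where the expectations are over $\Xi$ alone. By (2.7), a control is certainty-equivalent exactly when $z=X-\Xi$ solves
$$
\dot z_t=\vartheta(\bar X-z_t)-\rho\,\kappa_t\big(z_t+\Phi_t(z,Y)\big),\qquad z_0=x_0 .
$$

By Assumption 2, $\log M_{t-}$ is Lipschitz in $z$ for the supremum norm on $[0,t]$, with a constant of order $1+|y_T|$. Together with (2.6), this shows that $\Phi_t(\cdot,y)$ is bounded and Lipschitz, uniformly in $t$. Picard iteration gives a unique solution, which is measurable and nonanticipative in $y$.

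The resulting predictable control is bounded by $\tilde C_\lambda^{1+|Y_T|}$ for some constant $\tilde C_\lambda$. Since the intensities are bounded, $|Y_T|$ has all exponential moments. The control is therefore admissible.

The identity in (2.8) holds because $z$ is $(\mathcal Y_t)$-adapted. It implies
$$
\hat{\mathbb E}|u_t^{\rm CE}-\kappa_t(X_t)|^4\le16K_t^4\,\mathbb E\,\Xi_t^4 .
$$
Write (2.1) as the full-information equation with the forcing term $-\rho(u^{\rm CE}_t-\kappa_t(X_t))$. The Burkholder–Davis–Gundy, Kunita and Gronwall inequalities then give the moment bound, with the stated uniformity. ∎

**Proof of Lemma 8.** Consider the CE laws, and the laws of controls bounded by $C_0(1+|X_t|)$ for a fixed $C_0$. Under all of them, $\mathbb E\sup_t|X_t|^4$ and the entropy relative to $\mathbb P_j^{\rm FI}$ are bounded uniformly in $j$. By (2.5), convergence to zero in $\mathbb P_j^{\rm FI}$-probability implies convergence to zero in probability under these laws.

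(a) Suppose first that $\xi$ is bounded. The differences $\xi-\mathbb E_j^{\rm FI}[\xi\mid\mathcal Y_t]$ are uniformly bounded and tend to zero in $\hat{\mathbb P}_j$-probability, hence in mean square. The conditional expectation under $\hat{\mathbb P}_j$ has no larger mean-square error. The general case follows by truncation and the fourth-moment bound.

(b) If two controls $w,w'$ are bounded by $C_0(1+|X_t|)$, then
$$
|R(w)-R(w')|\le C\Big(\mathbb E^w\int_0^T(w_t-w'_t)^2dt\Big)^{1/2}, \tag{A.1}
$$
where $C$ depends only on $C_0$ and the plant. To see this, put $f=k_2\int_0^T(w_t'-\kappa_t(X_t))^2dt$. Cauchy–Schwarz bounds $|R(w)-\mathbb E^wf|$, while (2.3) and (2.4) bound $|\mathbb E^wf-\mathbb E^{w'}f|$.

Let $v^{j,b}$ be $v^j$ clipped to $[-b,b]$. By the fourth-moment bound and (A.1), $|R_j(v^j)-R_j(v^{j,b})|\le C/b$ uniformly in $j$.

Let $u^{j,b}$ be the predictable projection of $v^{j,b}$ on $(\mathcal Y_t)$ under $\mathbb P_j^{\rm FI}$. It is bounded, hence admissible. For fixed $t$, the fields $\mathcal Y_{t-}$ and $\mathcal Y_t$ agree up to null sets. Since $B_j\in\mathcal Y_s$ and the sensors reveal $(\mathcal G_t)$,
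$$
\mathbb E_j^{\rm FI}\int_0^T(u_t^{j,b}-v_t^{j,b})^2dt\to0 .
$$
By boundedness and the first paragraph, the same holds under the law of $v^{j,b}$. Then (A.1) gives $R_j(u^{j,b})-R_j(v^{j,b})\to0$ for each fixed $b$. Hence $\limsup_j\big(R_j^*-R_j(v^j)\big)\le C/b$, and we let $b\to\infty$. ∎
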